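\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\argmin}{\operatorname*{argmin}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the consistency of the relative entropic order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of Dumont's theorem that the number of classes selected by the mixing entropy criterion is strongly consistent. The criterion is replaced by the cross entropy relative to an upper envelope of weighted densities. Evaluating this envelope at one point shows that no class is small. The order is then the last index at which a finite list of numbers is minimal, and each of these numbers obeys the law of large numbers. No topology on measures is involved. As a result, the observation space need not be compact and the data may be any stationary ergodic sequence.
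\end{abstract}

\noindent\textbf{Keywords:} Mixing entropy, Classification likelihood, Number of clusters, Strong consistency

\section{Introduction}

Maximizing the classification likelihood is a classical way to cluster a sample (\citet{bryant:1978,bryant:1991,celeux:1992}). When the class proportions are among the parameters, the maximizer may leave some of the available classes empty, so that the method chooses a number of clusters by itself (\citet{biernacki:1997,garcia:2008,tabor:2014}). \citet{dumont:2022} explains this behavior by means of the \emph{mixing entropy}, a criterion defined on all the mixture decompositions of a distribution. His Theorem 4.1 shows that the optimal decompositions have a bounded number of classes, whose maximum he calls the \emph{relative entropic order}. His main result, Theorem 4.6, states that almost surely the empirical order is eventually at most the population order. It also states that the two are eventually equal if all the optimal decompositions of the population have the same number of classes.

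The original proof, the only one we know of, takes place in a space of tuples of measures. It uses the weak$^\star$ compactness of this space and the continuity of the criterion. It draws auxiliary random labels to approximate a population optimum by decompositions of the sample, and deduces a convergence theorem for the empirical optima. Small classes are excluded by a lower bound on the largest weight, followed by a computation of the effect of merging two classes. Two subsequence arguments then rule out overestimation and underestimation.

In this paper we prove both theorems without these steps. For weights $w$ and densities $g_{\theta_x}$ with values in $[1/C,C]$, consider the envelope $\max_x w(x)g_{\theta_x}$. If class $x$ attains the maximum at even one point, then the envelope is at most $C^3w(x)$ everywhere. An optimal envelope does at least as well as a single density, which is at least $1/C$, so $w(x)\ge C^{-4}$. Choosing the number of classes thus amounts to comparing $\lfloor C^4\rfloor$ minima over fixed compact sets of parameters. Only the values of these minima have to converge, and the minimizers never have to be followed.

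The tools are not new. The passage to the envelope underlies the CEM algorithm of \citet{celeux:1992} and the entropy-constrained quantizers of \citet{chou:1989}. It is stated for general distributions by \citet[Proposition 1]{garcia:2008} and \citet[Section 3.2]{tabor:2014}, and \citet[Section 5.2]{dumont:2022} uses the same step for algorithmic purposes. Bounding the number of cells through the optimal assignment rule is an idea from quantization (\citet{chou:1998,gyorgy:2003}); see \citet{linder:2002} for empirically designed quantizers. Uniform laws of large numbers have been standard in clustering since \citet{pollard:1981}, whose consistency theorem \citet{gallegos:2013} extend to elliptical classification models, with a consistent criterion for the number of clusters. Our contribution is to combine these ideas into formula \eqref{eq:argmin} below, from which Dumont's theorem can be read off. No result of these papers is assumed: besides elementary facts on compact sets, the proof uses only Gibbs' inequality and the strong law of large numbers for bounded real variables.

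Section \ref{sec:setting} recalls the criterion and studies its envelope form. Section \ref{sec:order} deduces the existence and the consistency of the order, which completes the proof. Section \ref{sec:further} is not needed for it, and gives short proofs of the two other theorems of \citet{dumont:2022}.

\section{Setting and mixing entropy}
\label{sec:setting}

\subsection{Definitions and assumptions}

Let $\bZ$ be a topological space with its Borel $\sigma$-algebra. Let $Z_1,Z_2,\ldots$ be i.i.d.\ with distribution $P^\star$ on $\bZ$, and put $P^n=\frac1n\sum_{i=1}^n\delta_{Z_i}$. Write $\Delta_r$ for the set of probability vectors on $\{1,\ldots,r\}$. For $\nu,w\in\Delta_r$, a distribution $G$ on $\bZ$ and a positive function $g$, set
\[
H(\nu)=-\sum_x\nu(x)\log\nu(x),\qquad
KL(\nu\,\|\,w)=\sum_x\nu(x)\log\frac{\nu(x)}{w(x)},\qquad
H(G\,\|\,g)=-\int\log g\,\rmd G .
\]
In sums weighted by $\nu$, the terms with $\nu(x)=0$ are always omitted. Gibbs' inequality says that $KL(\nu\,\|\,w)\ge0$, with equality only if $\nu=w$.

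We fix a family $\{g_\theta,\ \theta\in\Theta\}$ of probability densities with respect to some measure on $\bZ$. The assumptions and their labels are those of \citet{dumont:2022}.
\begin{itemize}
\item[\textbf{A1}] The parameter space $\Theta$ is compact and non-empty.
\item[\textbf{A2}] For some $C>1$, every $g_\theta$ is a continuous function with values in $[1/C,C]$.
\item[\textbf{A3}] The map $\theta\mapsto g_\theta$ is continuous for the supremum norm $\|\cdot\|_\infty$.
\item[\textbf{A4}] The space $\bZ$ is metric and compact.
\end{itemize}
Assumption A4 will only be used in Section \ref{sec:further}.

\subsection{The criterion and its envelope form}

For a distribution $P$ on $\bZ$, let $\cC_r(P)$ be the set of its \emph{decompositions} into $r$ classes. These are the pairs $(\nu,G)$ where $\nu\in\Delta_r$, $G=(G_x)_{x=1}^r$ is a tuple of distributions, and $\sum_x\nu(x)G_x=P$. Class $x$ is \emph{empty} if $\nu(x)=0$. The mixing entropy $\bH$ is defined by
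\[
\bH_\theta(\nu,G)=H(\nu)+\sum_x\nu(x)H(G_x\,\|\,g_{\theta_x}),\qquad
\bH(\nu,G)=\inf_{\theta\in\Theta^r}\bH_\theta(\nu,G).
\]
Under A1--3 the infimum is attained, since $\bH_\theta(\nu,G)$ is continuous in $\theta$. Let $\cD_r(P)$ be the set of minimizers of $\bH$ on $\cC_r(P)$.

For $(w,\theta)\in\Delta_r\times\Theta^r$, define the \emph{envelope} and its cross entropy by
\[
f_{w,\theta}(z)=\max_{1\le x\le r}w(x)g_{\theta_x}(z),\qquad
L_P(w,\theta)=-\int\log f_{w,\theta}\,\rmd P .
\]

\begin{lemma}
\label{lem:lln}
Assume A1--3 and fix $r\ge1$. For every $P$, the function $L_P$ is continuous on the compact set $\Delta_r\times\Theta^r$. Almost surely, $L_{P^n}\to L_{P^\star}$ uniformly on this set.
\end{lemma}

\begin{proof}
Every envelope takes its values in $[1/(rC),C]$, so
\[
\|\log f_{w,\theta}-\log f_{w',\theta'}\|_\infty\le rC\max_x\|w(x)g_{\theta_x}-w'(x)g_{\theta'_x}\|_\infty .
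\]
Hence $(w,\theta)\mapsto\log f_{w,\theta}$ is continuous for $\|\cdot\|_\infty$, which gives the first claim. The image of this map is compact. For $\varepsilon>0$, cover it by balls of radius $\varepsilon$ centered at finitely many of its elements $u_1,\ldots,u_N$. Then
\begin{equation}
\label{eq:net}
\sup|L_{P^n}-L_{P^\star}|\le2\varepsilon+\max_{j\le N}\Big|\int u_j\,\rmd P^n-\int u_j\,\rmd P^\star\Big| .
\end{equation}
The last term tends to $0$ almost surely by the strong law. Take $\varepsilon=1,\frac12,\frac13,\ldots$
\end{proof}

The next proposition is the heart of the proof.

\begin{proposition}
\label{prop:key}
Assume A1--3. Fix $P$ and $r\ge1$, and let $m$ be the minimum of $L_P$ on $\Delta_r\times\Theta^r$.
\begin{enumerate}
\item The minimum of $\bH$ on $\cC_r(P)$ is attained and equals $m$. A vector $w$ is the weight vector of an element of $\cD_r(P)$ if and only if $L_P(w,\theta)=m$ for some $\theta$.
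\item Every non-zero coordinate of such a vector is at least $C^{-4}$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. For all $(\nu,G)\in\cC_r(P)$ and $\theta\in\Theta^r$, the bound $\nu(x)g_{\theta_x}\le f_{\nu,\theta}$ gives
\begin{equation}
\label{eq:lower}
\bH_\theta(\nu,G)=-\sum_x\nu(x)\int\log\big(\nu(x)g_{\theta_x}\big)\,\rmd G_x\ \ge\ L_P(\nu,\theta)\ \ge\ m .
\end{equation}
Now let $L_P(w,\theta)=m$. Partition $\bZ$ into measurable sets $A_1,\ldots,A_r$ by assigning each $z$ to the first $x$ such that $w(x)g_{\theta_x}(z)=f_{w,\theta}(z)$. Put $\nu(x)=P(A_x)$ and $G_x=P(\cdot\mid A_x)$, with $G_x$ arbitrary if $\nu(x)=0$. Then $(\nu,G)\in\cC_r(P)$. Since $f_{w,\theta}>0$, we have $w(x)>0$ whenever $\nu(x)>0$, and
\[
m=-\sum_x\nu(x)\int\log\big(w(x)g_{\theta_x}\big)\,\rmd G_x=\bH_\theta(\nu,G)+KL(\nu\,\|\,w).
\]
By \eqref{eq:lower} and Gibbs' inequality, $\nu=w$ and $\bH(\nu,G)=m=\min_{\cC_r(P)}\bH$. Conversely, for any $(\nu,G)\in\cD_r(P)$ there is a $\theta$ with $\bH_\theta(\nu,G)=m$, and \eqref{eq:lower} gives $L_P(\nu,\theta)=m$.

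2. Let $L_P(w,\theta)=m$ and $w(x)>0$. We have just seen that $P(A_x)=w(x)$, so $A_x$ contains a point $z$. For every class $y$,
\begin{equation}
\label{eq:point}
w(y)/C\le w(y)g_{\theta_y}(z)\le w(x)g_{\theta_x}(z)\le Cw(x).
\end{equation}
Thus $f_{w,\theta}\le C\max_yw(y)\le C^3w(x)$ on all of $\bZ$, and $m\ge-\log(C^3w(x))$. On the other hand, the weights $(1,0,\ldots,0)$ show that $m\le\log C$. Hence $w(x)\ge C^{-4}$.
\end{proof}

\section{Relative entropic order}
\label{sec:order}

To compare different values of $r$, we follow \citet{dumont:2022} and identify decompositions that differ only by their labels or by empty classes. This does not affect $\bH$, and it gives $\cC_1(P)\subset\cC_2(P)\subset\cdots$. Put $R=\lfloor C^4\rfloor$ and
\[
S(P)=\{k:\ \text{some element of $\cD_R(P)$ has exactly $k$ non-empty classes}\},\qquad r(P)=\max S(P).
\]

\begin{theorem}[Theorem 4.1 of \citet{dumont:2022}, without A4]
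\label{th:order}
Assume A1--3. For every $P$, we have $\cD_r(P)=\cD_R(P)$ if and only if $r\ge r(P)$.
\end{theorem}

\begin{proof}
If $s\le t$ and the non-empty set $\cD_t(P)$ lies in $\cC_s(P)$, then the two minima agree and $\cD_s(P)=\cD_t(P)$. This applies to $s=R\le t$ by Proposition \ref{prop:key}, and to $r(P)\le s\le t=R$ by the definition of $r(P)$. For $r<r(P)$, no element of $\cD_r(P)$ has $r(P)$ non-empty classes.
\end{proof}

So $r(P)$ is the rank from which $(\cD_r(P))_{r\ge1}$ is constant, and from that rank on it is also the largest number of non-empty classes in an optimal decomposition. It is therefore the relative entropic order of $P$ in the sense of \citet[Theorem 4.1 and Remark 4.2]{dumont:2022}. Write $r^\star=r(P^\star)$ and $r^n=r(P^n)$. The last assumption of that paper is the following.
\begin{itemize}
\item[\textbf{A11}] Every element of $\cD_{r^\star}(P^\star)$ has $r^\star$ non-empty classes. Equivalently, $S(P^\star)=\{r^\star\}$.
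\end{itemize}

\begin{theorem}[Theorem 4.6 of \citet{dumont:2022}, without A4]
\label{th:main}
Assume A1--3. Almost surely, for all large $n$, we have $S(P^n)\subset S(P^\star)$ and hence $r^n\le r^\star$. If A11 also holds, then almost surely $r^n=r^\star$ for all large $n$.
\end{theorem}

\begin{proof}
For $1\le k\le R$, let $W_k$ be the set of $w\in\Delta_R$ with $k$ coordinates in $[C^{-4},1]$ and the others equal to $0$. It is compact, and it is non-empty because $1/k\ge C^{-4}$. Define
\[
h_k(P)=\min_{W_k\times\Theta^R}L_P .
\]
By Proposition \ref{prop:key}, every minimizer of $L_P$ on $\Delta_R\times\Theta^R$ lies in one of the sets $W_k\times\Theta^R$, and the $k$th set contains a minimizer exactly when $k\in S(P)$. That is,
\begin{equation}
\label{eq:argmin}
S(P)=\argmin_{1\le k\le R}h_k(P).
\end{equation}
By Lemma \ref{lem:lln}, almost surely $h_k(P^n)\to h_k(P^\star)$ for every $k$. If $k\notin S(P^\star)$, then $h_k(P^\star)>h_{r^\star}(P^\star)$. For large $n$ the same strict inequality holds for $P^n$, so $k\notin S(P^n)$. As there are finitely many $k$, the inclusion follows. Under A11 it forces $S(P^n)=\{r^\star\}$, since $S(P^n)$ is non-empty.
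\end{proof}

\begin{remark}
The argument yields a little more.
\begin{enumerate}
\item The continuity of $g_\theta$ in $z$ served only for measurability, so $\bZ$ may be any measurable space. Formula \eqref{eq:argmin} also shows that $r^n$ is measurable, since $h_k(P^n)$ can be computed as an infimum over a countable uniformly dense set of envelopes.

\item Independence served only to apply the strong law in \eqref{eq:net}. By Birkhoff's ergodic theorem, Theorem \ref{th:main} holds for every stationary ergodic sequence with marginal $P^\star$. Dependent data are one of the extensions suggested in \citet{dumont:2022}.

\item Dumont's Lemma 4.4 states the threshold $1/(C^2(C^2-1))$, which is larger than $C^{-4}$, and leads him to the bound $C^2(C^2-1)$ on the order. These constants do not appear in his two theorems. Inequality \eqref{eq:point} nevertheless gives $r(P)\le(C^2+1)^2/4$, which is a smaller bound as soon as $C\ge3/2$. Indeed, let an optimal $w$ have $k$ non-zero coordinates, the least being $b$. They all lie in $[b,C^2b]$ by \eqref{eq:point}. Moreover $H(w)-\log C\le m\le\log C$, so $\sum_xw(x)^2\ge e^{-H(w)}\ge C^{-2}$ by Jensen's inequality. Summing $(w(x)-b)(C^2b-w(x))\ge0$ over these coordinates gives $(C^2+1)b\ge C^{-2}+kC^2b^2\ge2b\sqrt k$.
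\end{enumerate}
\end{remark}

\section{Further properties of $\cD_r(P)$}
\label{sec:further}

\subsection{Convergence of the optimal decompositions}

The convergence theorem on which the original proof rests was not used above. It can be recovered without random labels.

\begin{proposition}[Theorem 2.9 of \citet{dumont:2022}]
Assume A1--4 and fix $r\ge1$. Almost surely, whenever $(\nu^n,G^n)\in\cD_r(P^n)$ and, along a subsequence, $\nu^n\to\nu$ and $G^n_x\to G_x$ weakly for every $x$, the limit $(\nu,G)$ belongs to $\cD_r(P^\star)$.
\end{proposition}

\begin{proof}
By A4 the continuous functions on $\bZ$ form a separable space, so the strong law gives $P^n\to P^\star$ weakly, almost surely. We work on this event and on that of Lemma \ref{lem:lln}. Passing to the limit in $\sum_x\nu^n(x)G^n_x=P^n$ shows that $(\nu,G)\in\cC_r(P^\star)$. The functions $\log g_\theta$ are continuous and form a compact set for $\|\cdot\|_\infty$. A finite cover as in \eqref{eq:net} therefore gives $H(G^n_x\,\|\,g_\theta)\to H(G_x\,\|\,g_\theta)$ uniformly in $\theta$, along the subsequence. By Proposition \ref{prop:key} and Lemma \ref{lem:lln},
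\[
\bH(\nu,G)=\lim\bH(\nu^n,G^n)=\lim\min L_{P^n}=\min L_{P^\star}=\min_{\cC_r(P^\star)}\bH .\qedhere
\]
\end{proof}

\subsection{Optimal decompositions are partitions}

For $(\nu,G)\in\cC_r(P)$, let $\phi_x$ be the density of $\nu(x)G_x$ with respect to $P$, so that $\sum_x\phi_x=1$ almost everywhere. Theorem 3.3 of \citet{dumont:2022} shows that optimal $\phi_x$ are indicator functions, for discrete $P$ or under regularity and identifiability conditions. The familiar principle that a concave function is minimized at extreme points makes these conditions unnecessary.

\begin{proposition}
Assume only that every $\log g_\theta$ is $P$-integrable. Let $(\nu,G)\in\cC_r(P)$ satisfy $P(0<\phi_x<1)>0$ for some $x$. Then there is no $\theta\in\Theta^r$ for which $(\nu,G)$ minimizes $\bH_\theta$ on $\cC_r(P)$. If $\bH(\nu,G)$ is finite, then $(\nu,G)\notin\cD_r(P)$.
\end{proposition}

\begin{proof}
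For some $y\ne x$, the function $u=\min(\phi_x,\phi_y)$ has a positive integral. Replacing $(\phi_x,\phi_y)$ by $(\phi_x\pm u,\phi_y\mp u)$ defines two decompositions $(\nu^\pm,G^\pm)$ of $P$, whose weight vectors are distinct and have midpoint $\nu$. By strict concavity, $\gamma=H(\nu)-\frac12H(\nu^+)-\frac12H(\nu^-)$ is positive. The remaining part of $\bH_\theta$, namely $-\sum_j\int\phi_j\log g_{\theta_j}\,\rmd P$, is linear in $\phi$. Hence
\[
\tfrac12\bH_\theta(\nu^+,G^+)+\tfrac12\bH_\theta(\nu^-,G^-)=\bH_\theta(\nu,G)-\gamma .
\]
This proves the first claim. Since $\gamma$ does not depend on $\theta$, taking the infimum over $\theta$ proves the second.
\end{proof}

\begin{thebibliography}{13}

\bibitem[Bryant and Williamson(1978)]{bryant:1978}
P.~Bryant and J.~A. Williamson.
\newblock Asymptotic behaviour of classification maximum likelihood estimates.
\newblock \emph{Biometrika}, 65:273--281, 1978.

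\bibitem[Bryant(1991)]{bryant:1991}
P.~Bryant.
\newblock Large-sample results for optimization-based clustering methods.
\newblock \emph{Journal of Classification}, 8(1):31--44, 1991.

\bibitem[Celeux and Govaert(1992)]{celeux:1992}
G.~Celeux and G.~Govaert.
\newblock A classification EM algorithm for clustering and two stochastic versions.
\newblock \emph{Computational Statistics \& Data Analysis}, 14(3):315--332, 1992.

\bibitem[Biernacki and Govaert(1997)]{biernacki:1997}
C.~Biernacki and G.~Govaert.
\newblock Using the classification likelihood to choose the number of clusters.
\newblock \emph{Computing Science and Statistics}, 29(2):451--457, 1997.

\bibitem[Garc\'{\i}a-Escudero et~al.(2008)]{garcia:2008}
L.~A. Garc\'{\i}a-Escudero, A.~Gordaliza, C.~Matr\'an, and A.~Mayo-Iscar.
\newblock A general trimming approach to robust cluster analysis.
\newblock \emph{The Annals of Statistics}, 36(3):1324--1345, 2008.

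\bibitem[Tabor and Spurek(2014)]{tabor:2014}
J.~Tabor and P.~Spurek.
\newblock Cross-entropy clustering.
\newblock \emph{Pattern Recognition}, 47(9):3046--3059, 2014. Section numbers refer to arXiv:1210.5594.

\bibitem[Dumont(2022)]{dumont:2022}
T.~Dumont.
\newblock Adaptive clustering by minimization of the mixing entropy criterion.
\newblock arXiv:2203.11517, 2022.

\bibitem[Chou et~al.(1989)]{chou:1989}
P.~A. Chou, T.~Lookabaugh, and R.~M. Gray.
\newblock Entropy-constrained vector quantization.
\newblock \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 37(1):31--42, 1989.

\bibitem[Chou and Betts(1998)]{chou:1998}
P.~A. Chou and B.~J. Betts.
\newblock When optimal entropy-constrained quantizers have only a finite number of codewords.
\newblock In \emph{IEEE International Symposium on Information Theory}, 1998.

\bibitem[Gy\"orgy et~al.(2003)]{gyorgy:2003}
A.~Gy\"orgy, T.~Linder, P.~A. Chou, and B.~J. Betts.
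\newblock Do optimal entropy-constrained quantizers have a finite or infinite number of codewords?
\newblock \emph{IEEE Transactions on Information Theory}, 49(11):3031--3037, 2003.

\bibitem[Linder(2002)]{linder:2002}
T.~Linder.
\newblock Lagrangian empirical design of variable-rate vector quantizers: consistency and convergence rates.
\newblock \emph{IEEE Transactions on Information Theory}, 48(11):2998--3003, 2002.

\bibitem[Pollard(1981)]{pollard:1981}
D.~Pollard.
\newblock Strong consistency of $k$-means clustering.
\newblock \emph{The Annals of Statistics}, 9(1):135--140, 1981.

\bibitem[Gallegos and Ritter(2013)]{gallegos:2013}
M.~T. Gallegos and G.~Ritter.
\newblock Strong consistency of $k$-parameters clustering.
\newblock \emph{Journal of Multivariate Analysis}, 117:14--31, 2013.

\end{thebibliography}

\end{document}
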